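\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\CE}{\mathrm{CE}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Online calibration with imprecise forecasts beyond two outcomes:\\ the critical width is one third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta and Ramdas (2022) showed that a deterministic forecaster can be calibrated on every binary sequence, at rate $O(1/T)$, by reporting a short interval and being judged at the point of the interval nearest to the outcome. Any positive width suffices. We ask how much imprecision is needed when there are $d\geq 3$ outcomes. The forecaster now reports a set of distributions on which the probability of each outcome varies by at most $w$, and is judged at the point of the set nearest to the outcome in total variation. We prove that, for every $d\geq 3$, deterministic calibration is possible \emph{if and only if $w\geq 1/3$}, and that the rate is then $O(1/T)$. Below this threshold the best achievable error is of order $1-3w$, uniformly in $d$. For three outcomes and $0<w\leq 1/3$ it is exactly $1/3-w$. Finally, as $d\to\infty$ and $w\to 0$, the best achievable error tends to $1$, the largest value it can take.
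\end{abstract}

\section{Introduction}

Many forecasts concern more than two alternatives. A football match is won, drawn or lost, a season is wetter than usual, drier than usual or normal, and a classifier chooses among many labels. Such forecasts are calibrated if, on the rounds where a distribution $p$ is predicted, the empirical distribution of the outcomes is close to $p$. Against an adversarial nature, calibration can be achieved with randomization \citep{FV98}, but not without it \citep{Oakes85,Dawid85}.

For binary outcomes, \citet{GR22} found that a little imprecision can replace randomization. Their forecaster announces a short interval, and calibration is evaluated at the projection of the outcome onto that interval. They point out that the game can also be described as offering the forecaster a choice between two nearby forecasts once the outcome is known. We ask whether imprecision alone, without that choice, still works when there are more outcomes, and how much of it is needed.

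\subsection{Calibration games with $d$ outcomes}

\noindent
\begin{minipage}[t]{0.49\linewidth}
\fbox{\parbox{0.94\textwidth}{
\begin{center}\textbf{Projection-Game}\\(the nearest point is used)\end{center}
Fix $w\geq 0$. In each round $t\geq 1$:
\begin{itemize}[leftmargin=5mm]
\item The forecaster announces a set $A_t$ of width at most $w$.
\item Nature picks $y_t\in[d]$.
\item The judged forecast is\\ $p_t=\proj(y_t,A_t)$.
\end{itemize}}}
\end{minipage}
\begin{minipage}[t]{0.49\linewidth}
\fbox{\parbox{0.94\textwidth}{
\begin{center}\textbf{Choice-Game}\\(the forecaster selects the point)\end{center}
Fix $w\geq 0$. In each round $t\geq 1$:
\begin{itemize}[leftmargin=5mm]
\item The forecaster announces a set $A_t$ of width at most $w$.
\item Nature picks $y_t\in[d]$.
\item The judged forecast is any\\ $p_t\in A_t$ the forecaster likes.
\end{itemize}}}
\end{minipage}
\medskip

Let $[d]=\{1,\dots,d\}$, let $\Delta_d$ be the set of distributions on $[d]$, and let $e_y$ be the point mass at $y$. We write $\norm{b}:=\frac12\sum_y|b(y)|$, so that $\norm{p-q}$ is the total variation distance. An imprecise forecast is a nonempty compact set $A\subseteq\Delta_d$. It assigns a probability interval to each outcome, and its \emph{width} is the length of the longest such interval:
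\[
\max_{y\in[d]}\Big(\max_{p\in A}p(y)-\min_{p\in A}p(y)\Big).
\]
The projection $\proj(y,A)$ is a point $p\in A$ minimizing $\norm{e_y-p}=1-p(y)$. If there are several, the forecaster names one when announcing $A$. This convention is the most favorable one for the forecaster, and Appendix~\ref{app:ties} shows that the location of the threshold does not depend on it.

The bias of $p$ and the calibration error after $T$ rounds are
\[
b_T(p):=\sum_{t\leq T:\,p_t=p}(e_{y_t}-p),\qquad \CE_T:=\frac1T\sum_{p}\norm{b_T(p)}\in[0,1].
\]
For $d=2$ this is the usual $\ell_1$-calibration error. Our object of study is the value of the Projection-Game,
\[
V_d(w):=\inf_{\text{forecasters}}\ \limsup_{T\to\infty}\ \max_{y_1,\dots,y_T}\CE_T,
\]
where the infimum is over deterministic strategies. No grid is imposed on the forecaster. Width zero corresponds to point forecasts, and $V_d(0)=1-1/d$. Indeed, the uniform forecast guarantees this value, and nature forces it by always playing the first least likely outcome.

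\subsection{Related work and our contributions}

For $d=2$, \citet{GR22} adapted the algorithm of \citet{Foster99} to obtain $\CE_T\leq \epsilon+O(1/T)$ with width $2\epsilon$. \citet{ACRS24} removed the slack $\epsilon$, obtaining $\CE_T\leq(m+1)/T$ with width $1/m$. Thus $V_2(w)=0$ for every $w>0$. Gupta and Ramdas left multidimensional analogs as an open direction.

Other routes to calibration extend to any number of outcomes. Randomized forecasters can be calibrated \citep{MS10}, and the dependence of their rates on the dimension is an active subject \citep{Peng25,FM26,Tang27}. The randomization can be confined to an arbitrarily small ball, and it can be dropped altogether if calibration is tested only with continuous functions \citep{KF04,FH18,FH21}. One might therefore expect $V_d(w)=0$ for all $d$ and all $w>0$. We show that this fails as soon as $d=3$.

\begin{enumerate}[label=(\roman*)]
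\item \emph{The critical width is $1/3$ in every dimension} (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For $d\geq3$ and $0<w\leq 1/3$,
\[
\frac{1-3w}{4}\ \leq\ V_d(w)\ \leq\ 1-3w.
\]
At $w=1/3$, an explicit forecaster guarantees $\CE_T\leq\binom{d+2}{3}/T$.
\item \emph{The game with three outcomes can be solved exactly} (Theorems~\ref{thm:three} and~\ref{thm:lower}). For every $w>0$,
\[
V_3(w)=\max(1/3-w,\,0),
\]
and the forecaster can guarantee $\CE_T\leq V_3(w)+O(1/T)$. In the normalization of Gupta and Ramdas (width $2\epsilon$, slack $\epsilon$), $\epsilon$-calibration with three outcomes is therefore possible exactly when $\epsilon\geq1/9$.
\item \emph{With many outcomes, narrow forecasts suffer nearly maximal error} (Theorem~\ref{thm:many}):
\[
\lim_{w\downarrow0}V_d(w)\ \geq\ 1-O\!\left(\frac{\log\log d}{\log d}\right).
\]
\end{enumerate}
All our lower bounds hold at every horizon $T$.

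The closest combinatorial result that we know is due to \citet{MV15}. They color a fine regular grid of the simplex, respecting Sperner's boundary condition, so that every upright cell $\{(a+e_1)/N,\dots,(a+e_d)/N\}$ receives at most four colors. Their result concerns cells of one shape on one grid. Our lower bounds must defeat narrow sets of every shape, and Lemma~\ref{lem:menu} gives a positive statement at the matching width.

\begin{remark}[Other notions of nearest point]\label{rem:rules}
Our lower bounds hold with the same constants under Euclidean projection. More generally, they hold whenever $p_t$ maximizes over $A_t$ a score $S(p,y_t)$ such that $S(p,x)\geq S(p,y)$ if and only if $p(x)\geq p(y)$. This includes the Brier, logarithmic and spherical scores; see Appendix~\ref{app:rules}. The matching upper bounds are proved for the total variation projection.
\end{remark}

\textbf{Organization.} Section~\ref{sec:motivation} motivates the Projection-Game and contrasts it with the Choice-Game. Section~\ref{sec:upper} gives the forecasting algorithms, Section~\ref{sec:lower} gives nature's strategies, and Section~\ref{sec:summary} lists open questions.

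\section{Motivation for the Projection-Game}\label{sec:motivation}

\subsection{The perspective of imprecise probability}

Sets of distributions are a standard model of imprecise beliefs \citep{Walley91}. Projection is the rule that \citet[Section 2.1]{GR22} propose for evaluating such a set on data. It gives the forecaster the benefit of the doubt, by using the member of the set under which the observed outcome was most likely. Apart from ties, anyone who sees the sets and the outcomes can compute the resulting error without consulting the forecaster.

Multiclass Venn predictors \citep{VSN03} are judged in a similar way. They output one distribution for each possible label, and for i.i.d.\ data the one indexed by the true label is calibrated. With a fixed partition of the feature space, these distributions have the form $(a+e_y)/N$, so the one indexed by $y$ is also the one nearest to $e_y$. The Projection-Game asks whether narrow forecasts judged in this way can survive adversarial data. A different notion of calibration for imprecise forecasts, relative to a data model and a decision problem, is developed by \citet{FW24}.

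\subsection{Imprecision versus choice}\label{sec:choice}

In either game, all that matters about a move is the point $p^y$ that will be judged if the outcome is $y$. Call $(p^1,\dots,p^d)$ a \emph{menu}; its width is that of the set $\{p^1,\dots,p^d\}$. The Choice-Game allows every menu of width at most $w$. The Projection-Game allows only those that are \emph{admissible}, meaning that
\begin{equation}\label{eq:admissible}
p^y(y)\geq p^x(y)\qquad\text{for all }x,y\in[d].
\end{equation}
Every admissible menu can be played, by announcing its set of entries or their convex hull.

A \emph{coloring} of a set of distributions assigns to each $p$ an outcome $c(p)$ with $p(c(p))>0$. A menu is \emph{rainbow} if $c(p^y)=y$ for every $y$. Sperner's lemma \citep{Sperner28} states that, for any coloring of the vertices of a triangulation of $\Delta_d$, some cell receives all $d$ colors.

This makes calibration in the Choice-Game routine for every $w>0$. Take a triangulation with rational vertices and cells of width at most $w$. Give each vertex $p$ a finite word whose letter frequencies equal $p$. Read the word cyclically, one letter each time $p$ is judged, as in a rotor walk \citep{HP10}, and call the next letter the \emph{request} of $p$. The requests form a coloring, so the forecaster can always play a rainbow menu. Each vertex then receives exactly the outcomes it requests, its bias stays bounded, and $\CE_T=O(1/T)$.

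The difficulty of the Projection-Game thus lies in \eqref{eq:admissible}. On a segment this constraint is free: walking from $e_1$ to $e_2$, the first change of color gives an admissible rainbow pair. In a triangle, one can rotate the coloring around the point where the three colors meet, so that each color arrives there from the side opposite to its own vertex. The small rainbow menus near that point then face the wrong way. Informally, the constant $1/3$ measures the largest such twist that fits inside the triangle.

\section{Main results: algorithms and analysis}\label{sec:upper}

Fix $d\geq3$ and $0<w\leq1/3$. For outcomes $a,b,x$, not necessarily distinct, the \emph{triple} $abx$ is the distribution $(e_a+e_b+e_x)/3$. The order of the letters is irrelevant, and there are $\binom{d+2}{3}$ triples. Let $u$ be the uniform distribution, and define
\[
\varphi(q):=3w\,q+(1-3w)\,u .
\]
The map $\varphi$ is injective, preserves admissibility, and multiplies widths by $3w$. It is the identity when $w=1/3$.

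\subsection{Forecasting algorithm}

\noindent\fbox{\parbox{0.97\textwidth}{
\begin{center}\textbf{Triple-Cal: a forecaster for the Projection-Game}\end{center}
Each triple cycles through its three letters in a fixed order. Its current letter is its request. In each round:
\begin{itemize}
\item Color each triple by its request. Find an admissible rainbow menu of triples $(q^1,\dots,q^d)$ of width at most $1/3$ (Lemma~\ref{lem:menu}).
\item Play the menu $(\varphi(q^1),\dots,\varphi(q^d))$.
\item On seeing the outcome $y$, advance $q^y$ to its next letter.
\end{itemize}}}

\subsection{Analysis of Triple-Cal}

\begin{theorem}\label{thm:upper}
Triple-Cal plays admissible menus of width at most $w$. For every $T\geq1$ and every outcome sequence, it satisfies
\[
\CE_T\leq(1-3w)+\binom{d+2}{3}\frac1T.
\]
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:menu} below and the properties of $\varphi$. Suppose that $\varphi(q)$ has been judged $N$ times. Since every menu is rainbow, the outcomes on these rounds run cyclically through the letters of $q$. The vectors $e_{y_t}-q$ sum to zero over each full cycle. Hence their total is either $0$ or $\pm(e_y-q)$ for some $y$, and
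\begin{equation}\label{eq:perpoint}
\norm{b_T(\varphi(q))}\leq 1+N\norm{q-\varphi(q)}=1+N(1-3w)\norm{q-u}.
\end{equation}
Now use $\norm{q-u}\leq1$ and sum over the triples.
\end{proof}

\begin{lemma}\label{lem:menu}
Every coloring of the triples has an admissible rainbow menu of width at most $1/3$.
\end{lemma}

\begin{proof}
We use three kinds of menus.
\begin{enumerate}[label=(\Alph*)]
\item Each $q^y$ consists of three distinct letters, one of which is $y$.
\item There is a \emph{pivot} $z$ such that $q^z=zzx$ for some $x\neq z$, and for each $y\neq z$, $q^y=zyx_y$ for some $x_y\neq y$. Here $x_y=z$ is allowed.
\item There are $a,b$, possibly equal, such that $q^y=aby$ for every $y$.
\end{enumerate}
In each kind, the multiplicity of a letter $y$ across the menu stays within two consecutive integers, and the larger one is attained in $q^y$. So all these menus are admissible and have width at most $1/3$. Suppose that none of them is rainbow.

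For each $z$, the menu $(zzy)_{y\in[d]}$ is not rainbow. Since $zzz$ has color $z$, some triple $zzx$ with $x\neq z$ has color $z$. Call it $q_z$.

Since no menu of kind (A) is rainbow, some outcome $a$ is not the color of any triple of distinct letters. No menu of kind (B) with pivot $a$ is rainbow, although $q_a$ is available as its $a$-th entry. Hence there is $b\neq a$ such that no triple $abx$ with $x\neq b$ has color $b$. The choices of $a$ and $b$ together give
\[
c(abx)=x\qquad\text{for every }x\neq b,
\]
including $x=a$. The menu $(aby)_{y\in[d]}$ is not rainbow, so $c(abb)=a$. But then
\[
q^b=q_b,\qquad q^a=bab,\qquad q^x=bxa\quad(x\notin\{a,b\})
\]
is a rainbow menu of kind (B) with pivot $b$, a contradiction.
\end{proof}

\subsection{An optimal forecaster for three outcomes}

\begin{theorem}\label{thm:three}
Let $d=3$ and $0<w<1/3$. There is a forecaster for the Projection-Game that, for every $T\geq1$ and every outcome sequence, satisfies
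\[
\CE_T\leq\frac13-w+\frac{10+3\lceil1/w\rceil}{T}.
\]
\end{theorem}

\begin{proof}
Put $v=1/3-w$. The seven triples other than $111,222,333$ satisfy $\norm{q-u}\leq1/3$, so for them \eqref{eq:perpoint} is at most $1+Nv$. We treat these as in Triple-Cal. We replace each corner $\varphi(zzz)$ by a chain of points, along which we run the binary strategy of \citet{GR22}, in the form given by \citet{ACRS24}.

Let $n=\lceil1/w\rceil$ and $s_j=v(1-j/n)$ for $0\leq j\leq n$. Let $r_{z,j}$ put mass $1-2s_j$ on $z$ and mass $s_j$ on each other outcome. Thus $r_{z,0}=\varphi(zzz)$ and $r_{z,n}=e_z$. These $3(n+1)$ points are distinct from each other and from the seven points above. A point $r=r_{z,j}$ requests ``$z$'' if the $z$-coordinate of its current bias is at most $0$, and requests ``not $z$'' otherwise.

We show by induction that the forecaster can honor all requests. If it has done so until now, then $r_{z,n}=e_z$ has zero bias and requests $z$. There are two cases.
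\begin{itemize}
\item Each $r_{z,0}$ requests $z$. Then the requests give a coloring of all ten triples, and the forecaster plays as in Triple-Cal.
\item Some $r_{z,0}$ requests ``not $z$''. Choose $j$ such that $r_{z,j}$ requests ``not $z$'' and $r_{z,j+1}$ requests $z$. Play $p^z=r_{z,j+1}$, and $p^y=r_{z,j}$ for both $y\neq z$. This menu is admissible and has width $2v/n\leq w$.
\end{itemize}
In both cases the judged point receives an outcome that it requested.

It remains to bound the bias $b$ of a point $r_{z,j}$ that has been judged $N$ times. The coordinate $b(z)$ moves up by at most $1$ when it is nonpositive, and down by at most $1$ when it is positive. Hence $|b(z)|\leq1$. The two other outcomes have occurred $2Ns_j-b(z)$ times in total, so $-Ns_j\leq b(y)\leq Ns_j-b(z)$ for $y\neq z$. For three coordinates summing to zero, $\norm{b}=\max_y|b(y)|$. Therefore $\norm b\leq1+Nv$. Summing over all $10+3n$ points completes the proof.
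\end{proof}

\section{Lower bounds for the Projection-Game}\label{sec:lower}

\subsection{No calibration below width $1/3$}

\begin{theorem}\label{thm:lower}
Let $0\leq w<1/3$. Put $v=1/3-w$ if $d=3$, and $v=(1-3w)/4$ if $d\geq4$. Against any forecaster in the Projection-Game, nature can ensure $\CE_T\geq v$ for every $T\geq1$.
\end{theorem}

Both strategies in this section are memoryless. Nature fixes a set of \emph{targets} $X(p)\subseteq[d]$ for each distribution $p$, and makes sure that whenever $p$ is judged, the outcome is one of its targets. This adapts the argument of \citet{Oakes85} to menus.

\begin{lemma}\label{lem:targets}
Suppose that $p(X(p))\leq1-v$ for every $p\in\Delta_d$, and that every admissible menu of width at most $w$ has an index $y$ with $y\in X(p^y)$. Then nature can ensure $\CE_T\geq v$ for every $T\geq 1$.
\end{lemma}

\begin{proof}
Nature plays such a $y$ in each round. If $p$ has been judged $N$ times, the coordinates of $b_T(p)$ in $X(p)$ sum to $N(1-p(X(p)))\geq Nv$. All its coordinates sum to zero, so $\norm{b_T(p)}\geq Nv$.
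\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Nature uses only the outcomes $1,2,3$, and arithmetic on them is modulo $3$. Call $p$ \emph{relevant} if $p(\{1,2,3\})>1-v$. When $d=3$, every $p$ is relevant. If $p$ is not relevant, put $X(p)=\{1,2,3\}$.

For a relevant $p$, define its \emph{leader} $\ell\in\{1,2,3\}$ as follows. If $p(1)=p(2)=p(3)$, then $\ell=1$. Otherwise, $\ell$ is the unique index with $p(\ell)\geq p(\ell-1)$ and $p(\ell)>p(\ell+1)$. The leader has mass at least $1/3$ if $d=3$, and at least $(1-v)/3$ if $d\geq4$. By the choice of $v$, in both cases
\begin{equation}\label{eq:leader}
p(\ell)\geq v+w.
\end{equation}
Now set
\[
c(p):=\begin{cases}\ell+1&\text{if }p(\ell+1)\geq v\quad(\text{$p$ is \emph{turned}}),\\ \ell&\text{if }p(\ell+1)<v\quad(\text{$p$ is \emph{straight}}),\end{cases}
\qquad X(p):=\{1,2,3\}\setminus\{c(p)\}.
\]
Then $p(X(p))\leq1-v$ for every $p$. To apply Lemma~\ref{lem:targets}, suppose for contradiction that an admissible menu of width at most $w$ has $y\notin X(p^y)$ for $y=1,2,3$. Then $p^1,p^2,p^3$ are relevant and $c(p^y)=y$. So the leader of $p^y$ is $y-1$ if $p^y$ is turned, and $y$ if it is straight.

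Suppose first that all three are turned. By admissibility and the definition of the leader,
\begin{equation}\label{eq:cycle}
p^{y-1}(y-1)\geq p^y(y-1)\geq p^y(y)\qquad(y=1,2,3).
\end{equation}
The second inequality is strict for $y=3$, because the leader of $p^3$ is $2$. Going once around the cycle gives a contradiction.

So some $p^y$ is straight, and $p^y(y+1)<v$. By the width constraint, every entry of the menu gives $y+1$ mass less than $v+w$. By \eqref{eq:leader}, none of $p^1,p^2,p^3$ has leader $y+1$. In particular $p^{y+2}$ is not turned, so it is straight. The same reasoning applied to $p^{y+2}$ shows that $p^{y+4}=p^{y+1}$ is straight. But then $p^{y+1}$ has leader $y+1$, a contradiction.
\end{proof}

\subsection{Nearly maximal error with many outcomes}

\begin{theorem}\label{thm:many}
For every integer $k\geq4$ there is $w_k>0$ with the following property. If $d\geq(2k)^k$ and $w\leq w_k$, then against any forecaster in the Projection-Game, nature can ensure $\CE_T\geq1-3/k$ for every $T\geq1$.
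\end{theorem}

Nature now needs targets of small total mass. The starting point is that, for any set $J$ of outcomes, every admissible menu has some $y\in J$ that is a most likely member of $J$ under $p^y$. So nature can target all of $J$ while paying for only its heaviest member. Different parts of the simplex require different sets $J$, and nature must pay for several of them where the parts meet. The next definition keeps track of this cost.

Let $L$ be a finite ordered set of labels, and let $K_m=\{x\in[0,\infty)^L:\sum_i x_i\leq m\}$. For nonempty $J\subseteq L$, let $M_J(x)$ be the set of $i\in J$ that maximize $x_i$, and let $\tp_J(x)$ be the last element of $M_J(x)$.

\begin{definition}
Let $(R_J)_{\emptyset\neq J\subseteq L}$ be closed subsets of $K_m$, possibly empty, that cover $K_m$. Call $J$ \emph{active} at $x$ if $x\in R_J$. The \emph{cost} at $x$ is
\[
\sum_{M\in\{M_J(x)\,:\,J\text{ active at }x\}}\ \max_{i\in M}x_i,
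\]
where each distinct set $M$ is counted once. The cover is an \emph{$m$-plan} if its cost is at most $1$ everywhere on $K_m$.
\end{definition}

Dilating a cover by a factor multiplies both $m$ and the cost by that factor.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
On a single label, $R_L=[0,1]$ is a $1$-plan. If $1\leq m\leq k/2$, then
\[
\frac{k(m+1)}{k+1}-m=\frac{k-m}{k+1}\geq\frac{k}{2(k+1)}>\frac13.
\]
For such $m$, Lemma~\ref{lem:amplify} below turns an $m$-plan into an $(m+1/3)$-plan, and multiplies the number of labels by at most $2k$. Since $1+(k-1)/3\leq k/2$ for $k\geq4$, we can do this $k$ times. The result is an $m$-plan on at most $(2k)^k$ labels with $m=1+k/3$. As $1/m<3/k$, Lemma~\ref{lem:plan} with a small enough $\eta$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:plan}
Suppose that there is an $m$-plan on $n$ labels. For every $\eta>0$ there is $w_0>0$ such that, whenever $d\geq n$ and $w\leq w_0$, nature can ensure $\CE_T\geq1-(1+\eta)/m$ for every $T\geq 1$.
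\end{lemma}

\begin{proof}
Take $L=[n]$. For $\theta>0$ and $x\in K_m$, define
\[
X_\theta(x):=\{\tp_J(x):x\text{ is within $\ell_\infty$-distance $\theta$ of a point of }R_J\}.
\]
We claim that for some $\theta>0$, $\sum_{i\in X_\theta(x)}x_i\leq1+\eta$ on all of $K_m$. If not, there are $\theta_s\to0$ and points $x^{(s)}$ that violate the bound for $\theta_s$. By compactness we may assume $x^{(s)}\to x$. There are finitely many sets $R_J$, and they are closed. So for large $s$, every $J$ contributing to $X_{\theta_s}(x^{(s)})$ is active at $x$. Also, the labels in $J\setminus M_J(x)$ are strictly below the maximum at $x$, so $\tp_J(x^{(s)})=\tp_{M_J(x)}(x^{(s)})$ for large $s$. Thus each distinct set $M_J(x)$ contributes at most one label. The limit superior of the sums is therefore at most the cost at $x$, which is at most $1$. This contradiction proves the claim.

Put $w_0=\theta/m$. For $p\in\Delta_d$, let $\hat p=m\,(p(1),\dots,p(n))\in K_m$ and $X(p)=X_\theta(\hat p)$. Then $p(X(p))\leq(1+\eta)/m$. Given an admissible menu of width at most $w_0$, choose $J$ active at $\hat p^1$. Every $\hat p^y$ is then within $\theta$ of a point of $R_J$. Choose $y\in J$ to maximize the pair $(p^y(y),y)$ in lexicographic order. For every $i\in J$, admissibility gives
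\begin{equation}\label{eq:top}
(p^y(i),i)\leq(p^i(i),i)\leq(p^y(y),y).
\end{equation}
Hence $y=\tp_J(\hat p^y)\in X(p^y)$, and Lemma~\ref{lem:targets} applies.
\end{proof}

\subsection{Amplifying a plan}

We combine $k$ copies of a plan with $k$ new labels, one for each copy. The cover is arranged so that nature never pays separately for both a copy and its label. At most one further unit is paid, for a pool of the new labels.

\begin{lemma}\label{lem:amplify}
Suppose that there is an $m$-plan on $n$ labels, with $m\geq1$. For every $k\geq1$ and $0<m'<k(m+1)/(k+1)$, there is an $m'$-plan on $k(n+1)$ labels.
\end{lemma}

\begin{proof}
Fix $\gamma>0$. We construct a cover of $K_{k(m+1)}$ whose cost is at most $(k+1)(1+5\gamma)$. Rescaling it gives a plan with parameter $k(m+1)/((k+1)(1+5\gamma))$, which equals $m'$ for a suitable $\gamma$.

The labels are $1,\dots,k$ together with disjoint blocks $L_1,\dots,L_k$ of $n$ further labels each. On each block, dilate the given plan to a cover of $K_{m+5\gamma}$. Since $m\geq1$, its cost is at most $1+5\gamma$. For $x\in K_{k(m+1)}$ and $i\in[k]$, define the continuous functions
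\begin{align*}
g_i&=\textstyle\sum_{j\in L_i}x_j, & z_i&=g_i-\min_jg_j,\\
h_i&=\min\{\max\{x_i,1\},\,1+3\gamma\}, & \sigma_i&=h_i+\min\{z_i,\,2\gamma-z_i\},
\end{align*}
and put $\sigma^\star=\max_i\sigma_i$. If $z_i\leq\gamma$ then $h_i\leq\sigma_i$, and so
\begin{equation}\label{eq:light}
\sigma^\star\leq1+2\gamma\ \text{ and }\ z_i\leq\gamma\quad\Longrightarrow\quad x_i\leq1+2\gamma.
\end{equation}
The active sets at $x$ are given by three rules.
\begin{enumerate}[label=(\alph*)]
\item If $\min_jg_j\leq m$ and $\sigma_i=\sigma^\star$, activate each $J\subseteq L_i$ that is active at $x|_{L_i}$ in the cover of block $i$.
\item If $x_i\leq1+2\gamma$ and $\sigma_i\leq\sigma^\star-\gamma/2$, activate $\{i\}$.
\item If $\sigma^\star\leq1+2\gamma$, and some $i_0$ has $z_{i_0}=0$ and $\sigma_{i_0}\geq\sigma^\star-\gamma/2$, activate each $J\subseteq[k]$ such that $z_i\leq\gamma$ for $i\in J$ and $z_i\geq\gamma$ for $i\in[k]\setminus J$.
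\end{enumerate}
For each $J$, these conditions define a closed set of points $x$. The sets in (c) are nonempty because they contain $i_0$.

\emph{Some set is active at every $x$.} Suppose first that $\min_jg_j\leq m$, and take $i$ with $\sigma_i=\sigma^\star$. An index $j$ with $z_j=0$ has $\sigma_j\geq1$, so
\[
1\leq\sigma_i\leq(1+3\gamma)+2\gamma-z_i.
\]
Thus $z_i\leq5\gamma$ and $g_i\leq m+5\gamma$. So $x|_{L_i}$ lies in the region covered by block $i$, and (a) activates a set.

Suppose next that $\min_jg_j>m$. The total mass is at most $k(m+1)$, so some $j\in[k]$ has $x_j<1$, and hence $\sigma_j\leq1+\gamma$. If $\sigma^\star>1+2\gamma$, then (b) activates $\{j\}$. If $\sigma^\star\leq1+2\gamma$, take $i_0$ with $z_{i_0}=0$. By \eqref{eq:light}, $x_{i_0}\leq1+2\gamma$. Then (b) activates $\{i_0\}$ if $\sigma_{i_0}\leq\sigma^\star-\gamma/2$, and otherwise (c) activates $\{i:z_i\leq\gamma\}$.

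\emph{The cost is small.} For each $i$, the conditions in (a) and (b) exclude each other. These two rules therefore contribute at most $1+5\gamma$ for each $i$.

Now suppose that (c) applies. The sets it activates all contain $i_0$, and differ only in labels $j$ with $z_j=\gamma$. For such a label,
\[
h_j+\gamma=\sigma_j\leq\sigma^\star\leq\sigma_{i_0}+\gamma/2=h_{i_0}+\gamma/2.
\]
Hence $h_j<h_{i_0}$, which implies $x_j<x_{i_0}$. So $j$ is not a maximizer in any of these sets, and they all have the same $M_J(x)$. Rule (c) thus contributes a single term, which is at most $1+2\gamma$ by \eqref{eq:light}. The total cost is at most $(k+1)(1+5\gamma)$.
\end{proof}

\section{Summary}\label{sec:summary}

With two outcomes, either a small amount of imprecision or a choice among nearby forecasts is enough for deterministic calibration. With three or more outcomes, choice continues to work at every positive width, while imprecision judged by projection works exactly from width $1/3$ on. The error left by very narrow forecasts is $0$ for two outcomes, $1/3$ for three, and tends to $1$ as the number of outcomes grows.

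We leave three questions open. (a) What is $V_d(w)$ for $d\geq4$? Even $1-\lim_{w\downarrow0}V_d(w)$ is only known to lie between $1/d$ and $O(\log\log d/\log d)$. (b) What is the critical width under Euclidean projection? Remark~\ref{rem:rules} shows that it is at least $1/3$. (c) What is the threshold if the width constraint applies to all events, and not only to single outcomes? Our lower bounds carry over, and nothing changes for $d=3$. For large $d$, however, the menus in Lemma~\ref{lem:menu} can contain distributions with disjoint supports, and we do not know whether the threshold stays bounded away from $1$.

\begin{thebibliography}{99}
\bibitem[Arunachaleswaran et~al.(2024)]{ACRS24} E.~R. Arunachaleswaran, N.~Collina, A.~Roth, and M.~Shi. An elementary predictor obtaining $2\sqrt T+1$ distance to calibration. arXiv:2402.11410, 2024.
\bibitem[Dawid(1985)]{Dawid85} A.~P. Dawid. Comment on ``Self-calibrating priors do not exist''. \emph{Journal of the American Statistical Association}, 80:340--341, 1985.
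\bibitem[Fishelson and Mohri(2026)]{FM26} M.~Fishelson and M.~Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.
\bibitem[Foster(1999)]{Foster99} D.~P. Foster. A proof of calibration via Blackwell's approachability theorem. \emph{Games and Economic Behavior}, 29, 1999.
\bibitem[Foster and Hart(2018)]{FH18} D.~P. Foster and S.~Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. \emph{Games and Economic Behavior}, 109, 2018.
\bibitem[Foster and Hart(2021)]{FH21} D.~P. Foster and S.~Hart. Forecast hedging and calibration. \emph{Journal of Political Economy}, 129, 2021.
\bibitem[Foster and Vohra(1998)]{FV98} D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85, 1998.
\bibitem[Fr\"ohlich and Williamson(2024)]{FW24} C.~Fr\"ohlich and R.~C. Williamson. Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001, 2024.
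\bibitem[Gupta and Ramdas(2022)]{GR22} C.~Gupta and A.~Ramdas. Faster online calibration without randomization: interval forecasts and the power of two choices. In \emph{Conference on Learning Theory}, 2022. arXiv:2204.13087.
\bibitem[Holroyd and Propp(2010)]{HP10} A.~E. Holroyd and J.~Propp. Rotor walks and Markov chains. In \emph{Algorithmic Probability and Combinatorics}, Contemporary Mathematics 520, 2010.
\bibitem[Kakade and Foster(2004)]{KF04} S.~M. Kakade and D.~P. Foster. Deterministic calibration and Nash equilibrium. In \emph{Conference on Learning Theory}, 2004.
\bibitem[Mannor and Stoltz(2010)]{MS10} S.~Mannor and G.~Stoltz. A geometric proof of calibration. \emph{Mathematics of Operations Research}, 35, 2010.
\bibitem[Mirzakhani and Vondr\'ak(2015)]{MV15} M.~Mirzakhani and J.~Vondr\'ak. Sperner's colorings, hypergraph labeling problems and fair division. In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2015.
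\bibitem[Oakes(1985)]{Oakes85} D.~Oakes. Self-calibrating priors do not exist. \emph{Journal of the American Statistical Association}, 80:339, 1985.
\bibitem[Peng(2025)]{Peng25} B.~Peng. High dimensional online calibration in polynomial time. arXiv:2504.09096, 2025.
\bibitem[Sperner(1928)]{Sperner28} E.~Sperner. Neuer Beweis f\"ur die Invarianz der Dimensionszahl und des Gebietes. \emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, 6, 1928.
\bibitem[Tang(2027)]{Tang27} J.~Tang. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695, 2027.
\bibitem[Vovk et~al.(2003)]{VSN03} V.~Vovk, G.~Shafer, and I.~Nouretdinov. Self-calibrating probability forecasting. In \emph{Advances in Neural Information Processing Systems}, 2003.
\bibitem[Walley(1991)]{Walley91} P.~Walley. \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, 1991.
\end{thebibliography}

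\appendix

\section{Calibration without ties}\label{app:ties}

The menus of Lemma~\ref{lem:menu} may have several entries nearest to an outcome. Any extra width removes these ties.

\begin{proposition}
For every $d\geq3$ and $w>1/3$, the forecaster can guarantee $\CE_T=O(1/T)$ using only sets of width at most $w$ onto which every outcome has a unique projection.
\end{proposition}

\begin{proof}
Call a menu \emph{strict} if $p^y(y)>p^x(y)$ for all $x\neq y$. Projections onto a strict menu, or onto its convex hull, are unique. Choose a rational $\delta\in(0,1/6)$ with $1/3+2\delta\leq w$, and consider the finitely many points
\begin{align*}
[a,b,x]&=(\tfrac13+\delta)e_a+\tfrac13e_b+(\tfrac13-\delta)e_x,\\
s(a,b)&=(\tfrac13+2\delta)e_a+(\tfrac23-2\delta)e_b,\\
r(a,b)&=(\tfrac23+2\delta)e_a+(\tfrac13-2\delta)e_b.
\end{align*}
By the cyclic-word argument of Section~\ref{sec:choice}, it suffices to show that every coloring of these points has a strict rainbow menu of width at most $1/3+2\delta$. We follow the proof of Lemma~\ref{lem:menu}. Each menu below is strict, as can be read off from the displayed coefficients.

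If $(r(z,y))_{y\in[d]}$ is rainbow for some $z$, we are done, with width $1/3-2\delta$. So assume that for each $z$, some point $q_z=r(z,x)$ with $x\neq z$ has color $z$.

If each $y$ is the color of some $[y,b,x]$ with $y,b,x$ distinct, these points form a menu of width at most $1/3+\delta$. So assume that some $a$ is not the color of any $[a,b,x]$ with $a,b,x$ distinct.

If each $y\neq a$ is the color of some $[a,y,x]$ with $x\neq y$, these points together with $p^a=q_a$ form a menu of width at most $1/3+\delta$. Otherwise, there is $b\neq a$ such that $[a,b,x]$ has color $x$ for every $x\neq b$.

If $s(a,b)$ has color $b$, take $p^b=s(a,b)$ and $p^x=[a,b,x]$ for $x\neq b$. This menu has width at most $1/3$. If $s(a,b)$ has color $a$, take $p^a=s(a,b)$, $p^b=q_b$, and $p^x=[a,b,x]$ for $x\notin\{a,b\}$. This menu has width at most $1/3+2\delta$.
\end{proof}

\section{Generalization of the lower bounds to other scores}\label{app:rules}

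Let $S$ be a score as in Remark~\ref{rem:rules}. Euclidean projection is the case
\[
S(p,y)=-\norm{e_y-p}_2^2=2p(y)-1-\norm{p}_2^2.
\]
The menus available to the forecaster now satisfy $S(p^y,y)\geq S(p^x,y)$ in place of \eqref{eq:admissible}. Lemma~\ref{lem:targets} holds for this class of menus with the same proof. The remainder of Section~\ref{sec:lower} uses \eqref{eq:admissible} only in \eqref{eq:cycle} and \eqref{eq:top}.

In place of \eqref{eq:cycle}, we have
\[
S(p^{y-1},y-1)\geq S(p^y,y-1)\geq S(p^y,y),
\]
and the second inequality is again strict for $y=3$. In place of \eqref{eq:top}, choose $y\in J$ to maximize $(S(p^y,y),y)$ lexicographically. Then for all $i\in J$,
\[
(S(p^y,i),i)\leq(S(p^i,i),i)\leq(S(p^y,y),y).
\]
Since $S(p^y,\cdot)$ orders the outcomes exactly as $p^y(\cdot)$ does, $y=\tp_J(\hat p^y)$. Theorems~\ref{thm:lower} and~\ref{thm:many} follow as before.

\end{document}
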